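\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\cM{\mathcal{M}}\def\cC{\mathcal{C}}\def\cS{\mathcal{S}}\def\cB{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sample Complexity of Shallow Quadratic Networks\\ with a Single Unit Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an over-parametrized one-hidden layer network with quadratic activation, trained on $n=\lfloor\alpha d\rfloor$ Gaussian samples in dimension $d$ labeled by a teacher with one hidden unit. The main theorem of Sarao Mannelli, Vanden-Eijnden and Zdeborov\'a places at $\alpha=2$ the threshold beyond which the teacher can be the only minimizer of the empirical loss. We give a short proof that other minimizers exist, with probability tending to one, whenever $\alpha<\pi/(\pi-2)\approx2.75$. This proves the first half of that theorem and shows that its second half is false. We then repair the statement. A sharp threshold $\alpha_c$ does exist, it is given by an explicit variational formula, and $3<\alpha_c<4$. Above it, the teacher is the only minimizer with probability tending to one.
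\end{abstract}

\section{Introduction}

A wide network can usually fit its training set in many ways, and most of these fits need not generalize. For quadratic activations there is a simple mechanism that prevents this. The network represents a positive semidefinite matrix, and positivity can single out the teacher long before the data determine a general symmetric matrix. The question is how many samples this takes.

For a teacher with one unit, Theorem~3.1 of Ref.~\cite{SVZ} gives the following answer. Let $A^*$ be the teacher, let $\cM_{n,d}$ be the set of students with zero empirical loss, and let $n=\lfloor\alpha d\rfloor$. The theorem asserts that
\begin{align}
\lim_{d\to\infty}\PP(\cM_{n,d}\ne\{A^*\})&=1\qquad\text{for }\alpha\le2,\label{eq:old1}\\
\lim_{d\to\infty}\PP(\cM_{n,d}=\{A^*\})&>0\qquad\text{for }\alpha>2.\label{eq:old2}
\end{align}
\emph{This theorem cannot be proven as stated, because \eqref{eq:old2} is false.} We prove its true half, disprove the other, and establish the theorem with the correct constant.

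\paragraph*{Main contributions:}
\begin{itemize}
\item We show that a student of full rank fits the data when $\alpha<\pi/(\pi-2)$ (Theorem~\ref{th:short}). This contains \eqref{eq:old1} and contradicts \eqref{eq:old2}, for instance at $\alpha=5/2$. The proof takes about a page. It uses a separating hyperplane, Gaussian concentration and the Marchenko--Pastur equation.
\item We identify the true threshold $\alpha_c\in(3,4)$, and show that above it the limit in \eqref{eq:old2} equals one (Theorem~\ref{th:sharp}). This proof is longer than the argument in \cite{SVZ}, and we offer it as a correction rather than a simplification. Theorem~\ref{th:short} does not depend on it.
\end{itemize}
Sec.~\ref{sec:problem} sets up the problem and its dual. Sec.~\ref{sec:short} presents the short argument and Sec.~\ref{sec:sharp} the exact threshold. The proofs are completed in the appendix.

\paragraph*{Related works:}
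The argument in \cite{SVZ} reflects the samples into a half-space defined by an eigenvector of $A-A^*$, and counts the extremal rays of the resulting cone with a formula of Cover and Efron \cite{CE}. That formula is an average over the attainable patterns of reflections. Here the pattern is chosen by the unknown $A$, so an average cannot exclude every $A$. In the other direction, extremality of all the rays is necessary for them to lie on an elliptical cone, but is used as if it were sufficient. Both halves therefore need a new proof. The thresholds extrapolated from simulations in \cite{SVZ} are $1.6$, $1.8$, $2.2$, $2.4$ for $d=4,8,16,32$, so they are still increasing at the largest size.

Uniqueness in $\cM_{n,d}$ is the same as success of the feasibility form of PhaseLift \cite{CSV,DH}. Cand\`es and Li \cite{CL} proved it for $n\ge Cd$ with $C$ a sufficiently large constant, and we borrow the use of dual certificates from these works. Ref.~\cite{ASH} reports the value $3d$ for PhaseLift with trace minimization, which is a different program, using a universality argument. Ref.~\cite{MBB} studies teachers of width proportional to $d$ and compares the small-width limit with the value $2d$ of \cite{SVZ}. Ellipsoid fitting, whose threshold was recently established \cite{MW,CPTX,KS}, is the analogous problem with constant labels and $n$ of order $d^2$. We know of no earlier disproof of \eqref{eq:old2} or determination of $\alpha_c$.

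Our techniques have well-known sources. Concentration of spectral measures at speed $n^2$ is due to Guionnet and Zeitouni \cite{GZ}, and the way we read the support from the Marchenko--Pastur equation follows Silverstein and Choi \cite{SC}. We locate the minimizer of a convex loss with Gordon's inequality as in \cite{TOH}. Conditioning the data on that minimizer is the Kac--Rice method, used for empirical risks in \cite{MBAB,AMS}.

\section{Problem formulation}\label{sec:problem}

The teacher computes $x^TA^*x$, where $A^*=w^*(w^*)^T$ and $w^*\ne0$. A student with at least $d$ hidden units computes $x^TAx$, where $A$ can be any symmetric positive semidefinite matrix. Given independent standard Gaussian samples $x_1,\dots,x_n\in\RR^d$, the minimizers of the empirical square loss form the set
\[
\cM_{n,d}=\{A\succeq0:\ x_k^TAx_k=x_k^TA^*x_k\ \text{ for }k=1,\dots,n\}.
\]
This set shrinks as samples are added. Throughout, $n=\lfloor\alpha d\rfloor$ and $\beta=1/\alpha$, and ``with high probability'' means with probability tending to one as $d\to\infty$.

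By rotation and scaling we take $w^*=e_1$. The signs of the samples play no role, so we may write $x_k=(g_k,z_k)$, where $g_k>0$ is the absolute value of a standard Gaussian and $z_k\in\RR^{d-1}$ is an independent standard Gaussian vector. Let $X$ and $Z$ be the matrices with rows $x_k$ and $z_k$. For $y\in\RR^n$ set
\[
M(y)=\sum_{k=1}^ny_kz_kz_k^T,\qquad\text{and call $y$ \emph{balanced} if}\quad\sum_{k=1}^ny_kg_kx_k=0 .
\]
When $y$ is balanced, the matrix $Y=\sum_ky_kx_kx_k^T$ is block diagonal with blocks $0$ and $M(y)$.

\begin{lemma}\label{lem:dual}
(a) If $\cM_{n,d}$ contains no positive definite matrix, then $M(y)\succeq0$ for some balanced $y\ne0$.

(b) If $M(y)\succ0$ for some balanced $y$, then $\cM_{n,d}=\{A^*\}$.
\end{lemma}

This standard duality is proven in Appendix~\ref{si:dual}. Which alternative occurs will be decided by the strictly convex function
\[
F(t)=\frac1n\sum_{k=1}^n\big(1-\sqrt{g_kt_k}\big)^2,\qquad t\in[0,\infty)^n .
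\]
It enters through an elementary inequality, obtained by minimizing the left side over $s$:
\begin{equation}\label{eq:square}
qs^2+(r-s)^2\ge\frac{q}{1+q}\,r^2\qquad(q>-1,\ \ r,s\in\RR).
\end{equation}

\section{Spurious Minimizers Beyond Two Samples per Dimension}\label{sec:short}

\begin{theorem}[Single unit teacher, explicit bound]\label{th:short}
If $\alpha<\pi/(\pi-2)$, then with high probability $\cM_{n,d}$ contains a positive definite matrix. Hence \eqref{eq:old1} holds, and \eqref{eq:old2} fails for every $\alpha\in(2,\pi/(\pi-2))$.
\end{theorem}

The theorem is a special case of the following criterion. Inequalities between vectors are meant entrywise.

\begin{proposition}\label{prop:key}
Fix $\alpha>1$, $R\ge1$ and $0<\beta_0<\beta$. With high probability the following implication holds. If some $t\in\range X$ satisfies $g/R\le t\le Rg$ and $F(t)\le\beta_0$, then $\cM_{n,d}$ contains a positive definite matrix.
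\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:short}]
By monotonicity we may assume $\alpha>1$. Take $t=\frac2\pi g$. Since $\EE g_k=\sqrt{2/\pi}$ and $\EE g_k^2=1$, the law of large numbers gives $F(t)\to1-2/\pi<\beta$.
\end{proof}

The proposition is proven in Appendix~\ref{si:key}, and the idea is as follows. A balanced $y$ satisfies $\sum_ky_ks_k^2=0$ with $s_k=\sqrt{g_kt_k}$. If $M(y)\succeq0$, the Marchenko--Pastur equation supplies a number $m>0$ with $\sum_k my_k/(1+my_k)\approx d$. By \eqref{eq:square} this sum is at most $\sum_k(1-s_k)^2=nF(t)$, which is too small. The dependence of $y$ on the data does no harm: an atypical spectrum has probability $e^{-cn^2}$, and only $e^{O(n\log n)}$ vectors $y$ need to be examined.

\section{The Exact Sample Complexity Threshold}\label{sec:sharp}

Optimizing $t$ in Proposition~\ref{prop:key} gives the exact answer. Let $H$ be a standard Gaussian and $G$ the absolute value of an independent one. For random variables, $\|\cdot\|$ denotes the $L^2$ norm. Let $\cC_\beta$ be the convex cone of square integrable functions $T=T(G,H)\ge0$ such that
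\begin{equation}\label{eq:cone}
\|T-aG-\sigma H\|\le\sigma\sqrt\beta\qquad\text{for some }a\in\RR,\ \sigma\ge0 .
\end{equation}
Define
\begin{equation}\label{eq:Phi}
\Phi(\beta)=\inf_{T\in\cC_\beta}\EE\big(1-\sqrt{GT}\big)^2,\qquad
\frac1{\alpha_c}=\sup\{\beta\in(0,1):\Phi(\beta)>\beta\}.
\end{equation}
Since $\Phi$ is nonincreasing, $\Phi(\beta)<\beta$ for $1<\alpha<\alpha_c$, and $\Phi(\beta)>\beta$ for $\alpha>\alpha_c$.

\begin{theorem}[Single unit teacher, sharp threshold]\label{th:sharp}
We have $3<\alpha_c<4$, and
\[
\lim_{d\to\infty}\PP\big(\cM_{\lfloor\alpha d\rfloor,d}=\{A^*\}\big)=
\begin{cases}0&\text{if }\alpha<\alpha_c,\\ 1&\text{if }\alpha>\alpha_c.\end{cases}
\]
\end{theorem}

Here $\Phi(\beta)$ is the limiting minimum of $F$ on $\range X$. Thus the teacher becomes the only minimizer when the minimum of $nF$ exceeds $d$. Below the threshold this follows from Proposition~\ref{prop:key}. Above it, the minimizer $t$ of $F$ provides the certificate: its stationarity equation says exactly that $y_k=(g_kt_k)^{-1/2}-1$ is balanced, and we show that $M(y)\succ0$. The details are in Appendices~\ref{si:below}--\ref{si:above}. We make no claim at $\alpha=\alpha_c$.

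\appendix
\numberwithin{equation}{section}

\section{Proofs and Technical Lemmas}

\subsection{Standard results}

Below, $N$ is a matrix with independent standard Gaussian entries. Theorem~\ref{th:short} uses only the first two results.

\paragraph*{Gaussian concentration \cite{DS}.}
An $L$-Lipschitz function of $N$, for the Frobenius norm, deviates from its median by more than $x$ with probability at most $2e^{-x^2/2L^2}$. If $N$ has dimensions $n_1\ge n_2$, its singular values lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$.

\paragraph*{Marchenko--Pastur theorem \cite{MP,SB}.}
Let $N$ be $n_1\times n_2$ with $n_2/n\to\beta_1>0$. Let $y\in\RR^{n_1}$ be deterministic, with uniformly bounded entries of either sign, and suppose $\frac1n\sum_k\delta_{y_k}\to\nu\ne0$ weakly. Give mass $1/n$ to each eigenvalue of $N^T\diag(y)N/n$. The resulting measure converges weakly in probability to a deterministic measure $\mu$ of mass $\beta_1$, and $m(\zeta)=\int(x-\zeta)^{-1}\mu(dx)$ satisfies
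\begin{equation}\label{eq:MP}
\beta_1+\zeta m(\zeta)=\int\frac{y\,m(\zeta)}{1+y\,m(\zeta)}\,\nu(dy)\qquad(\operatorname{Im}\zeta>0).
\end{equation}

\paragraph*{Gordon's inequality \cite{Gordon,TOH}.}
Let $N$ be $n\times r$, and let $h\in\RR^n$, $h'\in\RR^r$ be independent standard Gaussian vectors. If $(v,\xi)$ and $\lambda$ range over compact sets and $\psi(v,\xi,\lambda)$ is continuous, then
\[
\PP\Big(\min_{(v,\xi)}\max_\lambda\,[\lambda\cdot Nv+\psi]\le0\Big)\le
2\,\PP\Big(\min_{(v,\xi)}\max_\lambda\,[\,|v|\,h\cdot\lambda+|\lambda|\,h'\cdot v+\psi]\le0\Big).
\]
We use two consequences. If $\cS\subset\RR^r\times\RR^n$ is a countable union of compact sets, then
\begin{equation}\label{eq:miss}
\PP\big(\exists(v,\xi)\in\cS:\ Nv=\xi\big)\le2\,\PP\big(\exists(v,\xi)\in\cS:\ \big|\xi-|v|h\big|\le|v||h'|\big).
\end{equation}
To see this, take $|\lambda|=1$ and $\psi=-\lambda\cdot\xi$, and exhaust $\cS$ by compact sets. If $\cS\subset\RR^n$ is compact and convex and $\sigma>0$, then
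\begin{equation}\label{eq:hit}
\PP(\cS\cap\range N=\emptyset)\le2\,\PP\big(\dist(\sigma h,\cS)\ge\sigma|h'|\big).
\end{equation}
Indeed, if the two sets are disjoint, separation gives $\min_{|\lambda|=1}\max_{|v|=\sigma}[\lambda\cdot Nv-\min_{\xi\in\cS}\lambda\cdot\xi]\le0$. Apply Gordon's inequality to $N^T$. The comparison value is at least $\sigma|h'|-\dist(\sigma h,\cS)$.

\subsection{Proof of Lemma~\ref{lem:dual}}\label{si:dual}

(a) The vector $(g_k^2)_k$ lies outside the convex cone $\{(x_k^TAx_k)_k:A\succ0\}$. Hence there is $y\ne0$ with $\tr(YA)\ge e_1^TYe_1$ for all $A\succ0$. Scaling $A$ shows that $Y\succeq0$ and $e_1^TYe_1\le0$. Therefore $Ye_1=0$, which says that $y$ is balanced, and $M(y)\succeq0$.

(b) If $A\in\cM_{n,d}$, then $\tr(YA)=\tr(YA^*)=0$. As $M(y)\succ0$, the lower right block of $A$ vanishes. Positivity makes $A$ a multiple of $A^*$, and any one sample gives $A=A^*$.\hfill$\square$

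\subsection{Proof of Proposition~\ref{prop:key}}\label{si:key}

Realize the data for all $d$ on one probability space. We show that almost surely the implication holds for all large $d$. Put $K=36\alpha$ and $j=\lfloor\delta n\rfloor$, where $\delta>0$ is small and $\beta_1:=\beta-\delta>\beta_0$. For $\delta$ small enough, the singular value bound, a union bound and the Borel--Cantelli lemma show that eventually
\begin{equation}\label{eq:sv}
\|Z\|_{\rm op}\le3\sqrt n,\quad\text{and any $j+1$ rows of $Z$ have least singular value at least }\sqrt d/2 .
\end{equation}

\paragraph*{Step 1: the Marchenko--Pastur law holds for all bounded weights at once.}
For a set $J$ of $j$ indices, let $M_J(y)$ be the compression of $M(y)/n$ to $\{z_k:k\in J\}^\perp$. It involves only $(y_k)_{k\notin J}$, which we take in $[-K,K]^{n-j}$. For fixed $J$ it has the form $N^T\diag(y)N/n$, with $N$ standard Gaussian of size $(n-j)\times(d-1-j)$ and $\|N\|_{\rm op}\le\|Z\|_{\rm op}$.

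Let $f$ be 1-Lipschitz. By the Hoffman--Wielandt inequality, $\frac1n\tr f(M_J(y))$ is a $(6K/n)$-Lipschitz function of $N$ on $\{\|N\|_{\rm op}\le3\sqrt n\}$. Extend it to all $N$ with the same constant. The extension deviates from its median by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2n^2/72K^2)$. There are $e^{O(n\log n)}$ pairs $(J,y)$ with entries $y_k\in n^{-1}\mathbb Z$, and rounding $y$ to this grid moves $M_J(y)$ by at most $9/n$ in operator norm.

Apply Borel--Cantelli for a countable family of $f$ that determines weak convergence, and identify the limits of the medians by the Marchenko--Pastur theorem. We find that, almost surely, the spectral measure of $M_J(y)$ converges to the corresponding $\mu$ along \emph{every} sequence $(d,J,y)$ with $d\to\infty$ and $\frac1n\sum_{k\notin J}\delta_{y_k}\to\nu$. Such a sequence may depend on the data.

\paragraph*{Step 2: a certificate is bounded outside its largest entries.}
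Suppose the implication fails for infinitely many $d$. For these $d$, take $t$ as in the statement and $y$ as in Lemma~\ref{lem:dual}(a), and put $s_k=\sqrt{g_kt_k}>0$. Since $y$ is balanced and $t\in\range X$, we have $\sum_ky_ks_k^2=0$. In particular $y$ has a negative entry.

Let $J$ index the $j$ largest entries of $y$, let $\theta=\min_{k\in J}y_k$, and let $i\notin J$ index a smallest entry. By \eqref{eq:sv} there is $v$ with $|v|\le2/\sqrt d$, $z_i\cdot v=1$, and $z_k\cdot v=0$ for $k\in J$. Then
\[
0\le v^TM(y)v\le y_i+\theta_+|Zv|^2\le y_i+K\theta_+ .
\]
Thus $\theta>0$, and we rescale $y$ so that $\theta=1$. Now $y_k\in[-K,1]$ for $k\notin J$, and
\[
\frac1n\sum_{k\notin J}y_ks_k^2\le-\frac1n\sum_{k\in J}s_k^2\le-\frac1{Rn}\sum_{k\in J}g_k^2 .
\]
The right side stays below a negative constant, since even the $j$ smallest $g_k^2$ have a sum of order $n$.

The bound $s_k^2\le Rg_k^2$ gives uniform integrability. So along a subsequence $\frac1n\sum_{k\notin J}\delta_{(y_k,s_k)}$ converges to a measure $\varpi$ with
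\begin{equation}\label{eq:limit}
-\eta:=\int ys^2\,d\varpi<0,\qquad\int(1-s)^2\,d\varpi\le\beta_0 .
\end{equation}
Let $\nu$ be its first marginal. Since $M_J(y)\succeq0$, Step~1 shows that the corresponding $\mu$ is supported in $[0,\infty)$.

\paragraph*{Step 3: the contradiction.}
Dividing \eqref{eq:MP} by $m(\zeta)$ and taking imaginary parts gives
\begin{equation}\label{eq:L2}
\int\Big|\frac{y\,m(\zeta)}{1+y\,m(\zeta)}\Big|^2\nu(dy)\le\beta_1 .
\end{equation}
Put $m=m(-\eta)>0$. As $\zeta$ runs over $(-\infty,-\eta]$, $m(\zeta)$ runs over $(0,m]$. By Fatou's lemma, $\int(yr)^2(1+yr)^{-2}\nu(dy)\le\beta_1$ for all $r\in(0,m]$. The integral of $(yr)^2(1+yr)^{-2}$ over these $r$ is infinite when $1+ym\le0$. Hence $1+ym>0$ for $\nu$-almost every $y$.

The bound \eqref{eq:L2} also gives the uniform integrability needed to let $\zeta\to-\eta$ in \eqref{eq:MP}. Using \eqref{eq:square} and \eqref{eq:limit}, we get
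\[
\beta_1-\eta m=\int\frac{ym}{1+ym}\,d\varpi\le\int\big[ym\,s^2+(1-s)^2\big]\,d\varpi\le-\eta m+\beta_0 .
\]
This contradicts $\beta_1>\beta_0$, and completes the proofs of Proposition~\ref{prop:key} and Theorem~\ref{th:short}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:sharp} for $\alpha<\alpha_c$}\label{si:below}

We may assume $\alpha>1$, so that $\Phi(\beta)<\beta$. It suffices to combine Proposition~\ref{prop:key} with the next lemma.

\begin{lemma}\label{lem:hit}
For $\alpha>1$ and $\epsilon>0$ there is $R$ such that, with high probability, some $t\in\range X$ satisfies $g/R\le t\le Rg$ and $F(t)\le\Phi(\beta)+\epsilon$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:Phi} is continuous in $L^2$, because $\|\sqrt{GT_1}-\sqrt{GT_2}\|^2\le\|T_1-T_2\|$. For large $a_0$, the function $T_0=(a_0G+H)_+$ satisfies \eqref{eq:cone} strictly with $(a,\sigma)=(a_0,1)$. Take a nearly optimal element of $\cC_\beta$, add a small multiple of $T_0$, and clip the result to $[G/R,RG]$ with $R$ large. This gives a $T$ whose objective is less than $\Phi(\beta)+\epsilon$ and which satisfies \eqref{eq:cone} strictly for some $a,\sigma$.

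Conditionally on $g$, apply \eqref{eq:hit} with $N=Z$ and
\[
\cS=\{t-ag:\ g/R\le t\le Rg,\ F(t)\le\Phi(\beta)+\epsilon\}.
\]
By the law of large numbers, the choice $t_k=T(g_k,h_k)$ shows that $\dist(\sigma h,\cS)<\sigma|h'|$ with high probability.
\end{proof}

\subsection{Proof that $3<\alpha_c<4$}\label{si:bounds}

Let $V=\frac34+\sqrt G+\frac12H$ and $T=V^2$. The formula $\EE G^q=2^{q/2}\Gamma(\frac{q+1}2)/\sqrt\pi$ gives
\[
\EE[\sqrt G\,V]=1.4145\ldots,\quad\EE[GT]=2.9383\ldots,\quad\EE[HT]=1.5721\ldots,\quad\EE T^2=12.054\ldots
\]
With $a=\EE[GT]$ and $\sigma=(\EE T^2-a^2)/\EE[HT]$ we have
\[
\sigma^{-2}\|T-aG-\sigma H\|^2=1-\frac{(\EE[HT])^2}{\EE T^2-a^2}<0.32 .
\]
The best multiple of $T$ has objective at most $1-(\EE[\sqrt G\,V])^2/\EE[GT]<0.32$. Thus $\Phi(0.32)<0.32$ and $\alpha_c>3$.

For the other bound, let $L=\sqrt{\pi/2}\,\exp(-H/\sqrt8-1/16)$. Then
\[
\EE[(L-G)G]=0,\qquad\EE[(L-G)H]=-\sqrt\pi/4,\qquad\|L-G\|^2=\tfrac\pi2e^{1/8}-1 .
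\]
For $\beta=0.251$ and $T\in\cC_\beta$, it follows that $\EE[(L-G)T]\le\sigma(\sqrt\beta\,\|L-G\|-\sqrt\pi/4)\le0$. Since $2\sqrt{GT}\le LT+G/L$, we obtain $\Phi(0.251)\ge1-\EE[G/L]=1-\frac2\pi e^{1/8}>0.27$. Thus $\alpha_c<4$.\hfill$\square$

\subsection{The variational problem for $\alpha>\alpha_c$}\label{si:scalar}

From now on $\alpha>\alpha_c$, so that $\beta<1/3$ and $\Phi(\beta)>\beta$.

\begin{lemma}\label{lem:kkt}
The infimum in \eqref{eq:Phi} is attained at a unique $T$, which is positive and has moments of all orders. Put $S=\sqrt{GT}$ and $\Lambda=\sqrt{G/T}-G$. There are $\sigma,\gamma>0$ such that, with $a=1-\Phi(\beta)$,
\begin{gather*}
T=aG+\sigma H+\gamma\Lambda,\qquad\gamma\|\Lambda\|=\sigma\sqrt\beta,\qquad\gamma\,\EE[\Lambda H]=-\beta\sigma,\\
\EE[\Lambda G]=\EE[\Lambda T]=0,\qquad\EE S=\EE S^2=a .
\end{gather*}
\end{lemma}

\begin{proof}
In \eqref{eq:cone} we may take $a=\EE[GT]$, which is bounded along a minimizing sequence. Since $T\ge0$,
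\begin{equation}\label{eq:coercive}
\sigma/\sqrt2=\|\sigma H_-\|\le\|T-\sigma H\|\le|a|+\sigma\sqrt\beta .
\end{equation}
So $\sigma$ and $\|T\|$ are bounded too. Weak compactness and strict convexity give a unique minimizer.

If $\sigma=0$, then $T=\frac2\pi G$ and $\Lambda=\sqrt{\pi/2}-G$. The derivative of the objective in the feasible direction $T_0$ is then $-\EE[\Lambda T_0]=-\EE[\Lambda\,(a_0G+H)_-]$. This is negative, because both factors are nonincreasing in $G$ and have positive means. Hence $\sigma>0$.

As $T_0$ is strictly feasible, the constraint \eqref{eq:cone} has a Lagrange multiplier. The multiplier is positive, since otherwise $T=1/G\notin L^2$. So $e=T-aG-\sigma H$ has norm exactly $\sigma\sqrt\beta$. The derivative of $(1-\sqrt{GT})^2$ in $T$ is $-\Lambda$, and equals $-\infty$ at $T=0$. Optimality of the Lagrangian in $T$ therefore gives $T>0$ and $e=\gamma\Lambda$ with $\gamma>0$. Optimality in $a$ and $\sigma$ gives $\EE[eG]=0$ and $\EE[eH]=-\beta\sigma$.

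It follows that $\EE[eT]=\sigma\EE[eH]+\|e\|^2=0$. Since $\Lambda T=S-S^2$, we get $\EE S=\EE S^2=a$ and $\Phi(\beta)=1-a$. Finally, the equation for $T$ implies $T\le|(a-\gamma)G+\sigma H|+(\gamma^2G)^{1/3}$.
\end{proof}

The next lemma will prevent the certificate from having a negative eigenvalue in the direction of the minimizer of $F$.

\begin{lemma}\label{lem:outlier}
There is $c\in\RR$ such that $\EE[(1-S)(T-cG)^2]>0$.
\end{lemma}

\begin{proof}
Put $b=a-\gamma$ and $U=bG+\sigma H$, so that $U=T-\gamma\sqrt{G/T}=S^2/G-\gamma G/S$. For fixed $G$, this makes $T$ and $S$ increasing functions of $U\in\RR$. Primes denote derivatives in $U$. Direct computation gives
\begin{equation}\label{eq:der}
P:=T'=\frac{2S^3}{2S^3+\gamma G^2},\qquad
S'=\frac P2\sqrt{\frac GT}=\frac{GS^2}{2S^3+\gamma G^2},\qquad
S''=\frac{P(1-P)(2-3P)}{2\gamma},
\end{equation}
and
\begin{equation}\label{eq:UP}
U^3=\frac{\gamma^2G\,(3P-2)^3}{4P(1-P)^2}.
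\end{equation}
Gaussian integration by parts in $\EE[TH]=\sigma(1-\beta)$ gives $\EE P=1-\beta>2/3$.

We first note that $b>0$. Since $P$ increases with $U$ and $P(1-P)^2$ decreases on $[1/3,1]$, \eqref{eq:UP} shows that $P(U)+P(-U)\le4/3$. If $b\le0$, we would get $\EE P\le\EE P(\sigma H)\le2/3$, which is false.

\emph{Reduction.} Let $W=1-S$ and $c=b+\sigma\theta$. Since $W\sqrt{G/T}=\Lambda$, we have $W(T-cG)=\sigma W(H-\theta G)+\gamma\Lambda$. Use this identity twice together with Lemma~\ref{lem:kkt}, and then integrate by parts in $H$. With $Q=\EE[GS']$, this gives
\begin{align*}
\sigma^{-2}\,\EE[W(T-cG)^2]&=\EE[W(H-\theta G)^2]-\beta\\
&=\Phi(\beta)-\beta-\sigma^2\EE S''+2\theta\sigma Q+\theta^2\EE[WG^2].
\end{align*}
The variances of $S$ and $G^2$ are $a(1-a)$ and $2$, so
\[
\EE[WG^2]\ge1-a-\sqrt{2a(1-a)}\ge\frac{1-\sqrt3}2>-\frac38 .
\]
Choose $\theta=8\sigma Q/3$. As $\Phi(\beta)>\beta$, it remains to prove $\EE S''\le\frac83Q^2$.

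\emph{Lower bound on $Q$.} We have $\EE[G^2/S]=\EE[G(\Lambda+G)]=1$. The H\"older and Cauchy--Schwarz inequalities then give
\[
0.57<(\EE G^{4/3})^3\le\big(\EE[G\sqrt S]\big)^2\le Q\;\EE\big[2S^2+\gamma G^2/S\big]=Q\,(2a+\gamma).
\]
Since $\frac83(0.57)^2>0.85$, it suffices to show that $(2a+\gamma)^2\,\EE S''\le0.85$.

\emph{Case $\gamma\ge a/4$.} By \eqref{eq:der}, $S''\le(1-P)/(6\gamma)$, so $\EE S''\le\beta/(6\gamma)$. Since $a/4\le\gamma<a$, we have $(2a+\gamma)^2/\gamma\le81a/4$. Also $a\beta\le a(1-a)\le1/4$. Hence $(2a+\gamma)^2\,\EE S''\le81/96<0.85$.

\emph{Case $\gamma<a/4$.} Integration by parts gives
\[
\EE S''=\sigma^{-1}\,\EE\big[H_+\big(S'(bG+\sigma H)-S'(bG-\sigma H)\big)\big].
\]
By \eqref{eq:der} and \eqref{eq:UP}, $S'$ decreases on $U\ge0$. So the difference is nonpositive when $0\le\sigma H\le bG$. When $\sigma H>bG$ it is at most $\frac12\sqrt{G/(bG+\sigma H)}$, because $S'\ge0$, $P\le1$ and $T\ge U$. Bound the density of $G$ by $\sqrt{2/\pi}$ and substitute $G=\sigma Hx/b$:
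\[
\EE S''\le\frac{\EE H_+^2}{\sqrt{2\pi}\,b^{3/2}}\int_0^1\sqrt{\frac x{1+x}}\,dx
=\frac{\sqrt2-\log(1+\sqrt2)}{2\sqrt{2\pi}\,b^{3/2}}<\frac{0.107}{b^{3/2}} .
\]
As $b>3a/4$ and $a\le1$, we get $(2a+\gamma)^2\,\EE S''\le0.107\,(9/4)^2(4/3)^{3/2}<0.85$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp} for $\alpha>\alpha_c$}\label{si:above}

For $t>0$ define $y_k=(g_kt_k)^{-1/2}-1$ and $\lambda_k=g_ky_k$, so that $\lambda=-n\nabla F(t)$. The function $F$ is coercive and strictly convex, so it has a unique minimizer $\hat t=X\hat u$ among the nonnegative vectors of $\range X$. This range contains $g>0$, and $F$ has slope $-\infty$ in any vanishing coordinate. Hence $\hat t>0$, and $X^T\lambda=0$ at $\hat t$. In other words, the associated $y$ is balanced. By Lemma~\ref{lem:dual}(b) it remains to prove that $M(y)\succ0$ with high probability.

\begin{lemma}\label{lem:law}
Let $T$ be as in Lemma~\ref{lem:kkt}. If $f$ is continuous on $[0,\infty)^2$ with at most quadratic growth, then $\frac1n\sum_kf(g_k,\hat t_k)\to\EE f(G,T)$ in probability.
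\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hit}, $F(\hat t)\le\Phi(\beta)+\epsilon_d$ with high probability, for some deterministic $\epsilon_d\to0$. Condition on $g$ and apply \eqref{eq:miss} to $Z$. For $\cS$ take all pairs $(v,t-a_1g)$ such that $a_1\in\RR$, $t\ge0$, $F(t)\le\Phi(\beta)+\epsilon_d$, and the average of $f(g_k,t_k)$ differs from $\EE f(G,T)$ by at least a fixed amount. It is then enough to show that, almost surely, any sequence satisfying
\[
t\ge0,\qquad F(t)\le\Phi(\beta)+o(1),\qquad|t-a_1g-\sigma_1h|\le\sigma_1|h'|
\]
is within distance $o(\sqrt n)$ of $t^*=(T(g_k,h_k))_k$.

Replace $a_1$ by the value that minimizes the norm of $e=t-a_1g-\sigma_1h$. Since $F(t)$ is bounded, $g\cdot t=O(n)$, and so $|a_1|\le O(1)+o(1)\sigma_1$. The argument of \eqref{eq:coercive} now shows that $a_1$ and $\sigma_1$ are bounded. Pass to a subsequence along which they converge.

Let $\lambda^*=(\Lambda(g_k,h_k))_k$. Convexity, Lemma~\ref{lem:kkt} and the law of large numbers give
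\[
o(1)\ge F(t)-F(t^*)\ge-\tfrac1n\lambda^*\cdot(t-t^*)=\sigma_1\sqrt\beta\,\|\Lambda\|-\tfrac1n\lambda^*\cdot e+o(1).
\]
Together with $|e|^2/n\le\sigma_1^2\beta+o(1)$, this implies $|e-(\sigma_1/\sigma)\gamma\lambda^*|^2=o(n)$, as one sees by expanding the square. Thus $t$ is within $o(\sqrt n)$ of the sample of $T_1=a_1G+\sigma_1H+(\sigma_1/\sigma)\gamma\Lambda$, where $a_1,\sigma_1$ now denote the limits. It follows that $T_1\ge0$, that $T_1\in\cC_\beta$, and that its objective is at most $\Phi(\beta)$. By uniqueness, $T_1=T$.
\end{proof}

\paragraph*{Step 1: truncation.}
Take $c$ from Lemma~\ref{lem:outlier}. For $\epsilon\in(0,1)$ put
\[
\tau=t-cg,\qquad q_k=(1-\epsilon)\min(y_k,1/\epsilon),\qquad w_k=\frac{q_k}{1+q_k}.
\]
Then $w_k$ is a bounded continuous function of $(g_k,t_k)\in[0,\infty)^2$. As $\epsilon\to0$ it tends to $1-\sqrt{g_kt_k}$, and it is dominated by the absolute value of this limit. Recall that $\EE(1-S)=\Phi(\beta)>\beta$. By dominated convergence and Lemmas~\ref{lem:outlier} and~\ref{lem:law}, we can fix $\epsilon,\kappa>0$ such that, with high probability, $t=\hat t$ satisfies
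\begin{equation}\label{eq:good}
\sum_kw_k>(\beta+\kappa)n,\qquad\sum_kw_k\tau_k^2>\kappa n,\qquad|\tau|^2<n/\kappa .
\end{equation}
Write $u=(u_1,u_\perp)\in\RR\times\RR^{d-1}$. Since $T$ is not a multiple of $G$, Lemma~\ref{lem:law} also gives $\hat u_\perp\ne0$ with high probability.

\paragraph*{Step 2: positivity for an independent Gaussian matrix.}
Fix $g,t>0$ satisfying \eqref{eq:good}, and fix $\eta>0$. Let $\Sigma=(I+\lambda\lambda^T/\eta^2)^{-1/2}$, and let $N$ be standard Gaussian of size $n\times(d-2)$. We claim that
\begin{equation}\label{eq:pos}
\sum_kq_k(\rho\tau+\Sigma Nv)_k^2\ge\kappa n/2\qquad\text{whenever }\rho^2+|v|^2=1,
\end{equation}
except with probability $C_1e^{-c_1n}$, where $C_1,c_1>0$ do not depend on $g,t,\eta$.

By \eqref{eq:miss} we may replace $Nv$ by an arbitrary $\xi$ with $|\xi-|v|h|\le|v||h'|$. The matrix $\Sigma$ is a contraction that fixes $\lambda^\perp$. So $\rho\tau+\Sigma\xi$ is within $|v|\ell$ of $\rho\tau+|v|h$, where $\ell=|h'|+|\lambda\cdot h|/|\lambda|$. By \eqref{eq:square},
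\[
\sum_kq_k(\rho\tau+\Sigma\xi)_k^2\ge\rho^2\sum_kw_k\tau_k^2+2\rho|v|\sum_kw_k\tau_kh_k+|v|^2\Big(\sum_kw_kh_k^2-\ell^2\Big).
\]
Since $|w_k|\le1/\epsilon$, Gaussian and Bernstein tail bounds show that, outside an exponentially unlikely event,
\[
\Big|\sum_kw_k\tau_kh_k\Big|\le\frac{\kappa n}8,\qquad\sum_kw_kh_k^2\ge\Big(\beta+\frac{7\kappa}8\Big)n,\qquad\ell^2\le\Big(\beta+\frac\kappa8\Big)n .
\]
The lower bound is then at least $5\kappa n/8$, which proves the claim.

\paragraph*{Step 3: transfer to the minimizer.}
For $u$ in the open cone $\{Xu>0\}$, evaluate all the quantities above at $t=Xu$. Let $\cB$ be the open set of those $u$ for which $u_\perp\ne0$, \eqref{eq:good} holds, and
\[
\sum_kq_k(\rho\tau+Zv)_k^2<\kappa n/2\qquad\text{for some $\rho\in\RR$ and $v\perp u_\perp$ with }\rho^2+|v|^2=1 .
\]
We show that $\PP(\hat u\in\cB)\to0$. Let $D=n\nabla^2F(t)$, a positive diagonal matrix, and let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2I_d)$. Set
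\[
\Omega_\eta(u)=\varphi_\eta(X^T\lambda)\,\det(X^TDX)
\]
on the cone, and $\Omega_\eta=0$ elsewhere. The map $u\mapsto-X^T\lambda$ is a gradient with positive definite Jacobian $X^TDX$. It is therefore a diffeomorphism of the cone onto an open set, and it sends $\hat u$ to $0$. A change of variables gives
\begin{equation}\label{eq:KR}
\int\Omega_\eta\,du\le1,\qquad\mathbf 1_{\hat u\in\cB}\le\liminf_{\eta\to0}\int_{\cB}\Omega_\eta\,du .
\end{equation}

Fix $u$ with $u_\perp\ne0$, and condition on $X_0=[\,g,\ Zu_\perp/|u_\perp|\,]$. This determines $t,\lambda,D,\tau$ and $q$. In a suitable orthonormal basis $X=[X_0,\tilde Z]$, where $\tilde Z$ is an independent standard Gaussian $n\times(d-2)$ matrix. Weighting by $\varphi_\eta(X^T\lambda)\propto\exp(-|\tilde Z^T\lambda|^2/2\eta^2)$ changes the law of $\tilde Z$ to that of $\Sigma N$. By Schur's formula, the remaining weight $\det(X^TDX)$ is proportional to $\Delta=\det(N^TBN)$, for some $B\succeq0$ that depends only on $X_0,u,\eta$.

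Diagonalize $B$ and apply the Cauchy--Binet formula. This writes $\Delta$ as a nonnegative combination of squared determinants of standard Gaussian matrices of order $d-2$. Each of these is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_{d-2}$. Its second moment is therefore $\prod_{i\le d-2}(i+2)/i\le d^2$ times its squared mean. Minkowski's inequality gives $\|\Delta\|\le d\,\EE\Delta$. By Cauchy--Schwarz and Step~2,
\[
\EE\big[\mathbf 1_{u\in\cB}\,\Omega_\eta(u)\mid X_0\big]\le d\,(C_1e^{-c_1n})^{1/2}\;\EE\big[\Omega_\eta(u)\mid X_0\big].
\]
Take expectations, integrate over $u$, and use \eqref{eq:KR} with Fatou's lemma. We obtain $\PP(\hat u\in\cB)\le d\,(C_1e^{-c_1n})^{1/2}\to0$.

By Step~1, with high probability $\hat u_\perp\ne0$, \eqref{eq:good} holds at $\hat t$, and $\hat u\notin\cB$. Since $(1-\epsilon)y\ge q$, the matrix $Y=X^T\diag(y)X$ is then positive definite on the $(d-1)$-dimensional space
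\[
\{\rho(\hat u-ce_1)+(0,v):\ \rho\in\RR,\ v\perp\hat u_\perp\}.
\]
But $Y$ is block diagonal with blocks $0$ and $M(y)$. Hence $M(y)\succ0$.\hfill$\square$

\end{document}
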